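# Self-Similar Processes with Prescribed Marginal Distribution and κ-Lognormal Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of averaging under long-range dependence are the self-similar processes with stationary increments. Little is known about which marginal distributions they can have when the Hurst index $H$ is below one. We prove that for smooth positive densities with regular light tails, the only obstruction is a nonzero mean. For every such centered density $f$ and every $H<1$ sufficiently close to one, we construct a continuous $H$-self-similar process with stationary mixing increments whose value at time one has density exactly $f$. The density may be skewed or multimodal, and its tails may decay doubly exponentially or faster. It follows that every $\kappa$-lognormal distribution is a fixed point of multiplicative averaging with long-range correlations, which answers a question of Hristopulos, Baxevani and Kaniadakis. We also show that the admissible range of $H$ must depend on the distribution.

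## I. INTRODUCTION

The normal distribution owes its place in science to a fixed-point property. A sum of $N$ independent copies of a centered normal variable, divided by $N^{1/2}$, has the law of one summand. Exponentiation gives the same explanation for the lognormal distribution. Under long-range correlations the divisor becomes $N^H$ with $1/2<H<1$, and the fixed points are the $H$-self-similar processes with stationary increments ($H$-sssi) [2], [3]. The law of such a process at time one takes the place of the normal law.

The known laws of this kind come from special constructions. These include multiple Wiener integrals [4], [5], random scenery [6], and stable or Poisson integrals [7]. O'Brien and Vervaat [8] found restrictions that hold in general. For $H\ne1$ there are no atoms away from zero, and the concentration of the logarithm is bounded in terms of $H$. Basic questions from their paper are recorded as open in [9, Remark 4.4].

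Much more is known when one of the requirements is dropped. Thouvenot and Weiss [10] obtain any law as the limit of normalized ergodic sums, with divisor $N$ or with an inductively constructed divisor. Aaronson and Weiss [11] treat positive summands. Their divisor is regularly varying of index one, and the limit process is a random straight line. If the increments need not be stationary, prescribed marginals are provided by Sato [12], by Madan and Yor [13], and by Stella and Baldovin [14]. To our knowledge, no general theorem prescribes the marginal when the increments are stationary and $H<1$, even without ergodicity.

Hristopulos, Baxevani and Kaniadakis [1] introduced the $\kappa$-lognormal family as a light-tailed deformation of the lognormal. They closed by asking whether it can be a fixed point of multiplicative averaging when the factors have long-range correlations. This is a demanding test case, because the logarithm of a $\kappa$-lognormal variable has doubly exponential tails and can be skewed and bimodal. We show that the answer is affirmative for all parameter values. The reason is general: every sufficiently regular centered density is a fixed point.

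The proof builds a random cascade whose marginal is close to the target, with the tails matched through a Volterra equation. The remaining error is removed by correlating pairs of signs that are individually fair. This changes the marginal in an exactly linear way. Two tools are borrowed. Magnifying a random recursive construction at a typical point follows the theory of self-similar random measures [15], and smoothing to offset a loss of derivatives follows Nash and Moser [16].

Section II fixes notation and the class of densities. Section III states the main theorem. Section IV constructs the cascade, and Section V matches its marginal to the target. Section VI treats the $\kappa$-lognormal distribution, and Section VII lists open questions. The longer proofs are in the Appendices.

## II. METHODOLOGICAL BACKGROUND

### A. Notation

1. We write $\varepsilon\triangleq1-H$. Constants $C$ may depend on the target density and on the parameters $M,\alpha$ introduced below, but not on $\varepsilon$. All estimates are asserted for sufficiently small $\varepsilon$.
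2. For an interval $J=[s,s+\ell]$ and a function $y$, we put $|J|=\ell$ and $y(J)=y(s+\ell)-y(s)$. Intervals carry the measure $dJ\triangleq ds\,d\ell/\ell$. An *end segment* of an interval is a subinterval containing one of its endpoints.
3. $\|p\|_k$ is the largest supremum norm of $p,p',\dots,p^{(k)}$. Measures are identified with their densities, and $|\Pi|$ is the total mass of $\Pi$.
4. $y_*p$ is the image of $p(b)\,db$ under an affine map $y$. If $y$ and $\tilde y$ have slopes of the same sign and of modulus at least $a\in(0,1]$, then
$$\|y_*p\|_k\le a^{-k-1}\|p\|_k,\qquad \|y_*p-\tilde y_*p\|_k\le a^{-k-2}\|(y-\tilde y)p\|_{k+1}.\tag{1}$$
The second bound follows from $\partial_t(y_t)_*p=-\big((y_t)_*[(\tilde y-y)p]\big)'$, where $y_t=y+t(\tilde y-y)$.

### B. Review of Self-Similar Processes

**Definition 1 ($H$-sssi process).** A process $(S(t))_{t\ge0}$ is $H$-sssi if $S(a\,\cdot)\overset d=a^HS$ and $S(a+\cdot)-S(a)\overset d=S$ for all $a>0$. Its increments are *mixing* if, on every bounded time window, $S$ and $S(a+\cdot)-S(a)$ become independent as $a\to\infty$.

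If the variance is finite and positive, the increments $S(n)-S(n-1)$ have the correlation function
$$\tfrac12\left(|n+1|^{2H}-2|n|^{2H}+|n-1|^{2H}\right),\tag{2}$$
which is not summable for $H>1/2$.

### C. Regular Densities

**Definition 2 (Regular density).** A probability density $f$ on $\mathbb R$ is *regular* if it is positive, belongs to $C^\infty$, and satisfies two conditions:

- (R1) $|f^{(k)}|\le C_{k,\eta}f^{1-\eta}$ for all $k\ge0$ and $\eta\in(0,1)$.
- (R2) $-xf'(x)/f(x)\to\infty$ as $|x|\to\infty$, and $f''(x)\ge0$ for large $|x|$.

By (R2), $f$ decays faster than every power. Examples are the logistic and Gumbel densities, finite Gaussian mixtures, and every density whose logarithm is a polynomial.

Fix a regular $f$ and set
$$m=4000,\qquad\gamma=1000,\qquad\rho_n=\varepsilon^n,\qquad\omega=\min(\varepsilon^{20},f^\gamma).$$
These exponents are not optimized. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\zeta_{19}=0$ and $\zeta_n=\zeta(f^\gamma/\rho_n)$ for $n\ge20$. The functions $\chi_n=\zeta_n-\zeta_{n-1}$, $n\ge20$, form a partition of unity. On any fixed compact interval, $\chi_{20}=1$ and $\omega=\varepsilon^{20}$ for small $\varepsilon$.

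**Lemma 1 (Scales adapted to $f$).**

(i) On $\operatorname{supp}\chi_n$ we have $\rho_n\le\omega\le\rho_n^{0.9}$, and $|\chi_n^{(k)}|\le C_{k,\eta}f^{-\eta}\le C_{k,\eta}\rho_n^{-\eta}$ for every $\eta>0$.

(ii) For fixed $a,C_0>0$, the inequality $|x-y|\le C_0\omega(x)^a$ implies $1/2\le f(y)^\gamma/f(x)^\gamma\le2$.

*Proof.* On the support of $\chi_n$ we have $f^\gamma\ge\rho_n$, and also $f^\gamma\le2\rho_{n-1}$ if $n>20$. The derivatives of $\chi_n$ are bounded by polynomials in the ratios $|f^{(i)}|/f$, so (R1) gives (i). For (ii), take $\eta=\min(1/2,\gamma a/2)$. Then $f^\eta$ is Lipschitz by (R1), while $\omega^a\le\varepsilon^{10a}f^\eta$. Hence $f(y)/f(x)\to1$ uniformly as $\varepsilon\to0$. ∎

## III. FIXED POINTS WITH PRESCRIBED MARGINAL DISTRIBUTION

**Theorem 1 (Prescribed marginals).** For a regular density $f$, the following statements are equivalent.

(a) $\int xf(x)\,dx=0$.

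(b) For some $H\in(0,1)$ and some stationary sequence $(\xi_n)$, the law of $N^{-H}(\xi_1+\dots+\xi_N)$ converges to $f$.

(c) There is $H_0<1$ such that, for every $H\in(H_0,1)$, some $H$-sssi process $S$ with continuous paths and mixing increments has $S(1)$ distributed with density $f$.

*Proof.* If (c) holds, then (b) holds with $\xi_n=S(n)-S(n-1)$.

Suppose (b) holds. The pairs $N^{-H}\big(\sum_1^N\xi_n,\sum_{N+1}^{2N}\xi_n\big)$ are tight. Any limit point $(\xi',\xi'')$ has the property that
$$\xi',\quad \xi''\quad\text{and}\quad2^{-H}(\xi'+\xi'')\quad\text{all have density }f.\tag{3}$$
Taking expectations gives (a).

The implication from (a) to (c) is proved in Sections IV and V. ∎

**Remark 1 (On the mixing property).** Mixing in (c) cannot be replaced by strong mixing in Rosenblatt's sense unless $f$ is Gaussian. Under strong mixing, the nondegenerate limit laws of normalized sums with divisors tending to infinity are stable [18, Theorem 18.1.1].

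## IV. A CASCADE OF BLOCKS AND GAPS

The construction depends on two parameters $M\ge20$ and $\alpha\ge5m$. Put
$$\beta=\frac{\alpha}{\alpha+1},\qquad q=\varepsilon\beta\ln2 .$$

### A. Marks and Profiles

**Definition 3 (Mark).** A *mark* consists of a number $b$, a *label* $\iota=(h,\lambda,j)$ with integer $j\ge20$, two signs $\tau_\pm\in\{-1,1\}$, and an offset $U\in[0,1)$. There are two types:

- a *core* mark has $h=0$, $\lambda=1$ and $|b|\le M+2$;
- a *ramp* mark has $h=\pm1$, $0<\lambda\le1/9$ and $|b|\le1$.

Let $R=[t_-,t_+]$ be the interval of length $\lambda$ centered at $1/2$. Put $\rho=\rho_j$ and $T(x)=\max(0,\min(x,1-x))$. The *profile* $g$ of the mark is defined on $[0,1]$ by
$$g_0(t)=bt+\frac h\lambda\,|R\cap[0,t]|,$$
$$g(t)=g_0(t)+\lambda^H\rho^2\left[\tau_-T\Big(\frac{t-t_-}{\rho\lambda}\Big)+\tau_+T\Big(\frac{t_+-t}{\rho\lambda}\Big)\right].\tag{4}$$
Its *amplitude*, *height* and *mesh* are
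$$A=\frac{g_0(R)}{\lambda^H}=b\lambda^\varepsilon+h\lambda^{-H},\qquad Z=g(1)=b+h,\qquad\delta=\rho^2\lambda^{1/\varepsilon}.\tag{5}$$
Its *grid* is $\delta(U+\mathbb Z)\cap[\delta,1-\delta]$. The grid cuts $[0,1]$ into intervals with lengths between $\delta$ and $2\delta$.

An interval $J\subset[0,1]$ is *short* if $|J|\le\lambda^{1/\varepsilon}$, and *long* otherwise. For every $J$,
$$|g(J)-g_0(J)|\le2\rho|J|^H.\tag{6}$$
This follows from the slope of the two tents when $|J|\le\rho\lambda$, and from their height otherwise. Moreover,
$$|g(J)|\le(M+3)|J|^H\quad\text{if $J$ is short or is an end segment of }[0,1].\tag{7}$$
For short intervals, use $|J|^\varepsilon\le\lambda$. For a ramp mark, an end segment that meets $R$ has length at least $1/3$.

### B. The Cascade

The cascade consists of nested intervals called *cells*, each of which is a *gap* or a *block*. The gaps carry independent marks with law $\Pi/|\Pi|$. Here $\Pi$ is a finite measure under which $U$ is uniform and independent of the other coordinates. The root gap is $[0,1]$. We prescribe the increments of a function $Y$, with $Y(0)=0$, by two rules.

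1. A gap $G$ is cut by its rescaled grid into *primary blocks*. The increments of $Y$ over $G$ and over these blocks are those of the rescaled profile $|G|^Hg$.
2. A block is cut into a block, a gap and a block, of relative lengths $(1-q)/2$, $q$ and $(1-q)/2$. The increment over the new gap is set by its own mark. The two new blocks share the remaining increment equally.

Write $z_Q=Y(Q)/|Q|^H$. If $Q'$ is a child block of a block $Q$, and the middle gap of $Q$ has height $Z$, then
$$z_{Q'}=r(z_Q-q^HZ),\qquad r=2^{-\varepsilon}(1-q)^{-H},\qquad\ln r=-\frac q\alpha+O(\varepsilon^2).\tag{8}$$
Since $q^H\le C\varepsilon$, equations (7) and (8) give $|z_Q|\le C$ for every cell.

For a block $Q$, let $\nu_Q$ be the Cantor probability measure that splits its mass equally between child blocks at every step. For a gap $G$, put $\nu_G=\sum_B(|B|/|G|)\,\nu_B$, summed over its primary blocks. The maximal gaps other than the root are called *first-order gaps*.

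**Lemma 2 (Path properties).**

(i) The two rules define a continuous function $Y$. The first-order gaps cover $[0,1]$ up to a null set. Given the root mark, the increments of $Y$ on them are independent rescaled copies of $Y$.

(ii) Every end segment $J$ of a cell satisfies $|Y(J)|\le C|J|^H$. For the root profile, $\sup|Y-g|\le C\delta^H$. On a block $Q$, the function $Y$ stays within $C\varepsilon|Q|^H$ of its chord.

(iii) Every end segment $J$ of a cell $Q$ satisfies $\nu_Q(J)\ge|J|/(3|Q|)$. If $Q$ is a gap, this also holds for every $J\subset Q$ that contains a grid point.

(iv) $Y(J)$ is affine in the coordinate $b$ of each mark. For the root mark, the slope is $\nu_{[0,1]}(J)$. For the middle gap $G$ of a block $Q$, it is $|G|^H(\nu_G(J)-\nu_Q(J))$.

*Proof.* Interpolate linearly at each stage. Cutting a cell $Q$ changes the interpolant by at most $C|Q|^H$, and by at most $Cq^H|Q|^H$ if $Q$ is a block. Lengths at least halve at each stage. Summing geometric series gives uniform convergence, the chord estimate, and oscillation at most $C|Q|^H$ on each cell. The bound on $Y-g$ follows. The blocks $k$ generations below a primary block $B$ have total length $(1-q)^k|B|$, which gives the covering in (i). The independence is built into the rules.

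An end segment $J$ of a block lies in a block of length at most $3|J|$. It also contains a block of length at least $|J|/3$, reached through child blocks only. The Cantor mass of such a block is at least its relative length. This proves the end-segment bounds for blocks. For gaps, split $J$ into whole primary blocks and end segments of primary blocks, and use (7). Part (iv) follows from the linearity of the rules. ∎

### C. The Associated Self-Similar Process

An interval $J\subset[0,1]$ is *proper* if it lies in no gap other than the root. Put $V(J)=Y(J)/|J|^H$, and define the *occupation measure* by
$$O(\phi)\triangleq\varepsilon\,|\Pi|\;\mathbb E\int_{J\text{ proper}}\phi(V(J))\,dJ.\tag{9}$$

**Proposition 1 (Magnification at a typical point).** If $\mathbb E\ln(1/\delta)<\infty$, then $O$ is finite. Moreover, there is a continuous $H$-sssi process $S$ with mixing increments such that $S(1)$ has law $O/|O|$.

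*Proof.* See Appendix A. ∎

It remains to choose $\Pi$ so that $O=f$.

## V. MATCHING THE MARGINAL DISTRIBUTION

From now on, $f$ is regular and centered.

### A. The Law of the Marks

Fix a smooth probability density $\pi$ supported in $(-1,1)$. The measure $\Pi$ is specified by three functions: $c\ge0$ supported in $[-M-2,M+2]$, $d\ge0$ supported in $\{|A|\ge M\}$, and $\psi=\psi(b,\iota)\in[-1,1]$.

- For core marks, $A=b$ has density $c$.
- For ramp marks, $(A,b)$ has density $d(A)\pi(b)$. We set $h=\operatorname{sgn}A$ and determine $\lambda$ from (5).
- Given these variables, $j$ has the law $P(j|A)=\sum_{n=20}^j\chi_n(A)\,2^{n-j-1}$.
- Given $(b,\iota)$, the signs have the law $(1+\psi\tau_-\tau_+)/4$.

Each sign is fair, whatever $\psi$ is. We take $\psi=0$ until Section V-D.

### B. Matching at Leading Order

Put $V_0(J)=g_0(J)/|J|^H$. The ramp marks define two measures,
$$I_0(\phi)=\varepsilon\int_{\rm ramps}d\Pi\int_{J\text{ long}}\phi(V_0(J))\,dJ,\qquad I_1(\phi)=\int_{\rm ramps}d\Pi\int_0^1\phi(\lambda g_0'(t))\,dt.$$
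The measure $I_0$ approximates the contribution of long intervals to $O$. The measure $c+I_1$ approximates the distribution of $z_B$ over the primary blocks. The effect of the recursion (8) is approximated by
$$(\mathcal Bp)(\phi)=\frac1\beta\int p(z)\int_0^\infty e^{-y}\phi(e^{-y/\alpha}z)\,dy\,dz.$$
Integration by parts gives, for compactly supported $p\in C^1$,
$$\mathcal B\big[\beta\,(p-(xp)'/\alpha)\big]=p.\tag{10}$$

We match a whole family of targets $f+u$, where $u$ ranges over the closed convex set
$$\mathcal K=\Big\{u\in C^{m+4}:\ |u^{(k)}|\le\varepsilon^{1/20}f^2\ \text{ for }k\le m+4,\quad\int xu\,dx=0\Big\},$$
with the norm $\|\cdot\|_{m+4}$. All constants below are uniform in $u$.

**Proposition 2 (Leading-order solution).** The parameters $M,\alpha$ can be chosen, independently of $\varepsilon$, so that the following holds. To each $u\in\mathcal K$ correspond $c,d\ge0$, depending continuously on $u$ in $L^1$, such that:

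(i) $I_0+\mathcal B(c+I_1)=f+u$;

(ii) $\|c\|_{m+1}\le C$, and $|d^{(k)}|\le Cf^{1/2}$ for $k\le m+2$;

(iii) $c\ge1/C$ on $[-M-1,M+1]$, and $d\ge f/C$ on $\{|A|\ge M+1/2\}$;

(iv) $|\int Z\,d\Pi|\le C\varepsilon$.

*Proof.* See Appendix B. ∎

### C. Reduction of the Error

Let $O_u$ be the occupation measure for this choice of $c$ and $d$, and put $E_u=O_u-f-u$.

**Proposition 3 (Error estimate).** For $k\le m$, we have $|E_u^{(k)}|\le C\omega^{1/40}$.

*Proof.* See Appendix C. ∎

This estimate controls four fewer derivatives than $u$ has, so we smooth the error before feeding it back. Fix $\varphi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,m$. Put $\varphi_s(x)=s^{-1}\varphi(x/s)$.

**Proposition 4 (Small residual).** For some $u\in\mathcal K$,
$$O_u=f+\sum_{n\ge20}W_n'',\qquad\|W_n\|_{25}\le\rho_n^9,\qquad\operatorname{supp}W_n\subset\{f^\gamma\ge\rho_n/2\}.\tag{11}$$

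*Proof.* Put $s_n=\rho_n^{1/400}$ and $\mathcal SE=\sum_n\varphi_{s_n}*(\chi_nE)$. Proposition 3 and Lemma 1(i) give $\|\chi_nE_u\|_m\le\rho_n^{1/50}$. The $n$-th term of $\mathcal SE_u$ therefore has $C^{m+5}$ norm at most $Cs_n^{-5}\rho_n^{1/50}=C\rho_n^{3/400}$. On its support $\rho_n\le2\omega$, by Lemma 1(ii). Hence
$$|(\mathcal SE_u)^{(k)}|\le C\omega^{3/400}\le C\varepsilon^{1/10}f^2,\qquad k\le m+5.\tag{12}$$

Estimate (15) in Appendix B bounds $\mathbb E\ln^2(1/\delta)$ uniformly in $u$ for fixed $\varepsilon$, so Proposition 1 applies. An integrable $H$-sssi marginal with $H<1$ is centered, and so $\int xE_u\,dx=0$. The operator $\mathcal S$ preserves the first moment. By (12) and the Arzelà–Ascoli theorem, $u\mapsto-\mathcal SE_u$ maps $\mathcal K$ into a compact subset of $\mathcal K$.

We check that this map is continuous. If $u_i\to u$, the mark laws converge in total variation. Couple the marks so that each one agrees with probability tending to one. The paths then converge uniformly in probability, because finitely many marks determine $Y$ to any given accuracy. Proper intervals of very small length have uniformly small total mass, by (13) in Appendix A and the bound on $\mathbb E\ln^2(1/\delta)$. Thus $O_{u_i}\to O_u$ weakly. Proposition 3 upgrades this to locally uniform convergence of $E_{u_i}$, and (12) then gives convergence of $\mathcal SE_{u_i}$ in norm.

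Schauder's theorem provides $u=-\mathcal SE_u$. For this $u$,
$$O_u-f=E_u-\mathcal SE_u=\sum_n\big(\chi_nE_u-\varphi_{s_n}*(\chi_nE_u)\big).$$
Let $\Psi$ be the compactly supported function whose second derivative is the Dirac mass at $0$ minus $\varphi$. Its moments of orders $0,\dots,m-2$ vanish. Take $W_n=[s_n\Psi(\cdot/s_n)]*(\chi_nE_u)$. Taylor's formula gives $\|W_n\|_{25}\le Cs_n^{m-25}\le\rho_n^9$, and Lemma 1(ii) gives the support. ∎

### D. Exact Correction by Coupling the Signs

A proper interval has at most one endpoint inside any gap other than the root. It can therefore detect the correlation $\psi$ only at the root. This makes $O$ an affine function of $\psi$, and the residual in (11) can be cancelled by solving a linear equation.

**Proposition 5 (Exact correction).** With $c,d$ as in Proposition 4, there is a function $\psi$ with $|\psi|\le1$ for which $O=f$.

*Proof.* See Appendix D. ∎

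The choice of $\psi$ does not affect the law of $\delta$. Propositions 1 and 5 therefore give statement (c), and the proof of Theorem 1 is complete.

## VI. APPLICATION TO THE κ-LOGNORMAL DISTRIBUTION

Following [1], a positive variable $X$ has the law $\kappa{\rm LN}(\mu,\sigma,\kappa)$ if $\kappa^{-1}\sinh(\kappa\ln X)$ is normal with mean $\mu$ and variance $\sigma^2$. For a positive stationary sequence with geometric mean $\bar x=\exp(\mathbb E\ln X_1)$, multiplicative averaging with index $H$ is the map
$$(\mathcal T_NX)_n\triangleq\bar x\prod_{i=(n-1)N+1}^{nN}\left(\frac{X_i}{\bar x}\right)^{1/N^H}.$$
Independent and identically distributed lognormal sequences are fixed by $\mathcal T_N$ when $H=1/2$.

**Theorem 2 (κ-lognormal fixed points).** Let $\mu\in\mathbb R$, $\sigma>0$ and $\kappa>0$. For every $H<1$ sufficiently close to one, there is a stationary mixing sequence $(X_n)$ with marginal law $\kappa{\rm LN}(\mu,\sigma,\kappa)$ such that $\mathcal T_NX\overset d=X$, as sequences, for every $N$. The logarithms $\ln X_n$ have the long-range correlations (2).

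*Proof.* The density of $\ln X$ is proportional to $e^{-L(y)}$, where
$$L(y)=\frac{(\kappa^{-1}\sinh\kappa y-\mu)^2}{2\sigma^2}-\ln\cosh\kappa y.$$
As $|y|\to\infty$, both $L$ and $\operatorname{sgn}(y)L'$ are of exact order $e^{2\kappa|y|}$, and each higher derivative is $O(L)$. Thus the $k$-th derivative of the density is $O(L^ke^{-L})$, which gives (R1). Also $yL'\to\infty$ and $L'^2-L''>0$ for large $|y|$, which gives (R2).

Translation preserves regularity. Apply Theorem 1 to the density of $\ln(X/\bar x)$, and set $X_n=\bar x\exp(S(n)-S(n-1))$. ∎

**Proposition 6 (The threshold depends on the distribution).** For every $H_1<1$ there is $L_0$ with the following property. If $X$ has the law $\kappa{\rm LN}(0,\sigma,\kappa)$ with $\kappa\sigma>L_0$, then statement (b) of Theorem 1 fails for the density of $\ln X$ for every $H\in(0,H_1]$.

*Proof.* We have $\kappa\ln X=\operatorname{arsinh}(\kappa\sigma\mathcal N)$ with $\mathcal N$ standard normal. Hence $\kappa\ln X/\ln(\kappa\sigma)$ converges in law to a random sign as $\kappa\sigma\to\infty$. If the claim failed, (3) and tightness would produce two random signs whose sum has modulus $2^H$ for some $H\in[0,H_1]$. But a sum of two signs has modulus $0$ or $2$. ∎

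Taking $H_1=1/2$ shows that the long-range regime is necessary for some members of the family.

**Remark 2 (On the joint law).** The sequence in Theorem 2 has $\kappa$-lognormal marginals, but it is not built from a latent Gaussian process as in [1]. In that model the logarithm is an increasing function of a Gaussian variable, so it has Hermite rank one. When the latent correlations decay like $n^{2H-2}$ with $1/2<H<1$, its multiplicative averages converge to the ordinary lognormal law [4], [5].

## VII. CONCLUSION

Every regular centered density is the exact marginal of a mixing fixed point of averaging with index $H<1$. Stationarity, mixing and exact scale invariance therefore do not by themselves select a small family of limit laws. The $\kappa$-lognormal distribution is a fixed point, as asked in [1], but this property does not distinguish it from other smooth light-tailed models. Three questions remain.

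*a) The threshold:* Our proof gives no useful numerical value of $H_0$. What is the least admissible index for a given density?

*b) Other tails:* The theorem does not cover polynomial tails or densities with bounded support.

*c) Random fields:* Does the same freedom hold for block averages of self-similar fields in several dimensions?

## APPENDIX A: Construction of the Self-Similar Process

This appendix proves Proposition 1.

*a) Existence:* Fix $t_0>0$. For $J=[s,s+\ell]$, put
$$Y_J(t)=(t_0/\ell)^H\big(Y(s+\ell t/t_0)-Y(s)\big),\qquad0\le t\le t_0.$$
For a bounded measurable functional $\Phi$ on $C[0,t_0]$ and $\ell=e^{-y}$, define
$$a_\Phi(y)=\mathbb E\int_0^{1-\ell}\Phi(Y_{[s,s+\ell]})\,ds.$$
Let $z_\Phi(y)$ be the part of this integral that comes from proper intervals.

Let $G(s)$ be the first-order gap containing $s$, and let $F$ be the law of $\ln(1/|G(s)|)$ for uniform $s$. Lemma 2(i) gives the renewal equation $a_\Phi=z_\Phi+a_\Phi*F$. The law $F$ has finite mean, because $\mathbb E\ln(1/\delta)<\infty$ and the generation of $G(s)$ is geometric. It has an absolutely continuous component, because the length of the leftmost primary block is uniform on $[\delta,2\delta)$ given $\delta$. A proper interval must leave $G(s)$, so
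$$|z_\Phi(y)|\le\sup|\Phi|\int\min(1,e^{x-y})\,F(dx).\tag{13}$$

We use the key renewal theorem in the following form [17, Ch. VI, §1]. Suppose $F$ has finite mean and an absolutely continuous component, and $z$ is bounded, integrable and tends to zero. Then the locally bounded solution of $a=z+a*F$ tends to $\int z\,dy\big/\int x\,F(dx)$. Since $a_1(y)\to1$, we obtain
$$\lim_{y\to\infty}a_\Phi(y)=\frac{\mathbb E\int_{\rm proper}\Phi(Y_J)\,dJ}{\mathbb E\int_{\rm proper}dJ}.\tag{14}$$

Let $S_L(t)=L^H(Y(s+t/L)-Y(s))$, with $s$ uniform and $Y$ extended by a constant beyond $1$. By (14), as $L\to\infty$ the law of $S_L$ converges on every window against all bounded measurable functionals. The limits are consistent and define a continuous process $S$. It is self-similar because $S_L(at)=a^HS_{L/a}(t)$. Its increments are stationary because shifting $s$ by $a/L$ changes its law by $O(1/L)$ in total variation. Taking $t_0=1$ in (14) identifies the law of $S(1)$.

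*b) Magnification at a fixed point:* Let $\Phi$ be bounded and continuous. Write $P_L(s)$ for the expectation of $\Phi(S_L)$ with $s$ held fixed, and put
$$\Delta(s)=\limsup_{L\to\infty}|P_L(s)-\mathbb E\Phi(S)|.$$
Almost every $s$ is almost surely interior to $G(s)$. If $s_1$ is its relative position there, then $P_L(s)=\mathbb EP_{L|G(s)|}(s_1)+o(1)$.

Condition on $\delta$ and suppose that $2\delta\le s\le1-2\delta$. The uniform offset places $s$ uniformly in a primary block of length $\delta$. Then $s_1$ is uniform and independent of $|G(s)|$, so the conditional expectation tends to $\mathbb E\Phi(S)$ by part a). Fatou's lemma gives
$$\Delta(s)\le\mathbb E\big[\Delta(s_1);\ s\notin[2\delta,1-2\delta]\big].$$
The excluded points lie in four primary blocks of total length at most $6\delta\le1/2$, and first-order gaps tile these blocks up to a null set. Integrating in $s$ gives $\int\Delta\le\frac12\int\Delta$. Hence $\Delta=0$ almost everywhere. The same argument applies to windows that end at $s$.

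*c) Mixing:* Use (14) to represent $S$ on $[0,a+t_0]$. The measure on proper intervals does not depend on $a$. For almost every proper $J$, the two endpoints are interior to distinct first-order gaps. For large $a$, the windows $[0,t_0]$ and $[a,a+t_0]$ correspond to subintervals of these two gaps.

Given the root mark and $J$, the increments on the two windows are then independent. By part b), each converges in law to $S$ on $[0,t_0]$. Dominated convergence yields
$$\mathbb E\big[\Phi(S)\,\Phi'(S(a+\cdot)-S(a))\big]\to\mathbb E\Phi(S)\,\mathbb E\Phi'(S)$$
for bounded continuous $\Phi,\Phi'$. Approximation in $L^2$ extends this to bounded measurable functionals. ∎

## APPENDIX B: Proof of the Leading-Order Solution

This appendix proves Proposition 2. Here we write $C_M$ for constants that depend on $M$. Constants without that subscript depend on neither $M$ nor $\alpha$.

*a) Integrals over labels:* Write the $\Pi$-distribution of $(b,\iota)$ as $p_\iota(b)\,db\,d\iota$. The measure $d\iota$ counts $h$ and $j$, and is Lebesgue measure in $\lambda$ for ramps. Thus
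$$p_\iota=c(b)P(j|b)\ \text{ (core)},\qquad p_\iota=d(A)P(j|A)\,|\partial_\lambda A|\,\pi(b)\ \text{ (ramp)}.$$
Put $\Theta=\lambda^{-1}\rho^{-\sqrt\varepsilon}$, so that $\delta^{-\varepsilon}\le\Theta$ and $\varepsilon\ln(1/\rho)\le\sqrt\varepsilon\,\Theta$.

Suppose that $|d^{(k)}|\le C_1f^{1/2}$ for $k\le m+2$. We claim that, for each fixed $K$,
$$\int_{\rm ramps}\Theta^K\|p_\iota\|_{m+2}\,d\iota\le\frac{C_KC_1}M,\qquad\int_{\rm core}\Theta^K\|p_\iota\|_{m+1}\,d\iota\le C_K\|c\|_{m+1}.\tag{15}$$

For small $\varepsilon$ we have $\varepsilon^{-K\sqrt\varepsilon}\le4/3$. The second bound follows, since $P(j|b)=2^{19-j}$ for core marks.

For the first bound, Lemma 1 and its proof show that $\rho_n^{-K\sqrt\varepsilon}\le Cf^{-1/8}$ and $f^{1/8}\le C2^{-n}$ on $\operatorname{supp}\chi_n$. The derivatives of $\chi_n$ are $O(f^{-1/8})$. So the term $(n,j)$ contributes at most
$$CC_1\lambda^{-K-2}\,2^{-n}(2/3)^{j-n}\sup_{|b|\le1}f(A)^{1/8}.$$
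The sum over $n$ and $j$ is bounded uniformly in $\lambda$, because $|A|\ge\lambda^{-1/2}-1$ and $f$ decays rapidly. Only $\lambda\le1/(M-1)$ contributes, which proves (15).

For a fixed label, $\lambda g_0'(t)$ and $V_0(J)$, with $J$ long, are affine in $b$ with slope at least $\lambda$. Also $\varepsilon\int_{\rm long}dJ\le\ln(1/\lambda)$. By (1) and (15),
$$\|I_0\|_{m+2}+\|I_1\|_{m+2}\le CC_1/M,\qquad\operatorname{supp}I_1\subset[-2,2].\tag{16}$$

*b) The kernel of a ramp:* We treat $x\ge10$ and $h=1$. The negative half-line is treated by reflection, and ramps with $h=-1$ have $V_0\le1$. Write $D=x\,\partial_x$.

For fixed $b$, the function $\Gamma(\ell)=b\ell^\varepsilon+\ell^{-H}$ decreases on $(0,1]$. Let $\Lambda$ be its inverse. Then $\lambda=\Lambda(A)$, $\Lambda(x)\le1/9$, and
$$D\Lambda=-\theta\Lambda,\qquad\theta=\frac{1+b\Lambda}{H-\varepsilon b\Lambda}\in[\tfrac12,2].$$
Consequently $|D^k\Lambda|\le C_k\Lambda$ and $|D^k\theta|\le C_k$. Also $\Lambda(x)\le(A/x)^2\Lambda(A)$ for $A\ge x$.

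An interval with $V_0(J)>x$ is long, meets $R$, and has length less than $1/9$. So the endpoints of $[0,1]$ impose no constraint. There are three cases.

- If $J\subset R$, then $V_0=A(\ell/\lambda)^\varepsilon$.
- If $J\supset R$, then $V_0=\Gamma(\ell)$.
- If exactly one endpoint lies in $R$, put $o=|J\cap R|$ and $L=\lambda\ell/o>\lambda$. Then $V_0=(o/\lambda)^\varepsilon\Gamma(L)$, and $dJ=do\,dL/L$ on each of the two sides. Values $L>1$ give $V_0\le2$.

In particular $-1\le V_0\le A$. For $x\le A$, the set $\{V_0>x\}$ has measure
$$\int_{\lambda(x/A)^{1/\varepsilon}}^\lambda(\lambda-\ell)\frac{d\ell}\ell+\int_\lambda^{\Lambda(x)}(\ell-\lambda)\frac{d\ell}\ell+2\lambda\int_x^A\big(1-(x/y)^{1/\varepsilon}\big)\theta(y)\frac{dy}y.$$
Apply $-\varepsilon D$, and let a bar denote the average over $b$ with density $\pi$. This gives $xI_0(x)=\int_x^\infty\bar\Xi(x,A)\,d(A)\,dA$, where
$$\Xi=\Lambda(A)\big[1-(x/A)^{1/\varepsilon}\big]+\varepsilon\theta(x)\big[\Lambda(x)-\Lambda(A)\big]+2\Lambda(A)\int_x^A(x/y)^{1/\varepsilon}\theta(y)\frac{dy}y.\tag{17}$$
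We have $\Xi(x,x)=0$ and $(1-\varepsilon D)\Xi=\Lambda(A)+\varepsilon\Xi_1$, with
$$\Xi_1=2\theta(x)\Lambda(A)+(1-\varepsilon D)\big[\theta(x)(\Lambda(x)-\Lambda(A))\big].$$
In terms of $v(A)=A\bar\Lambda(A)d(A)$, it follows that
$$-D(1-\varepsilon D)(xI_0)=v+\varepsilon\mathcal Rv,\tag{18}$$
$$\mathcal Rv(x)=\frac{\bar\Xi_1(x,x)}{\bar\Lambda(x)}\,v(x)-\int_x^\infty\frac{D\bar\Xi_1(x,A)}{\bar\Lambda(A)}\,v(A)\frac{dA}A.$$
The bounds on $\Lambda$ and $\theta$ give
$$|D^k\mathcal Rv(x)|\le C_k\Big(\sum_{i\le k}|D^iv(x)|+\int_x^\infty(A/x)^2|v(A)|\frac{dA}A\Big).\tag{19}$$

*c) Solving the tail equation:* Take $M$ so large that $-D(xf)\ge4xf$ and $f''\ge0$ for $x\ge M$. Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[2,\infty)$, and strictly between these values on $(0,2)$. Put
$$v_0=-\vartheta(x-M)\,D(xf),\qquad F_0(x)=\int_x^\infty v_0(A)\frac{dA}A.$$
Then $F_0=xf$ for $x\ge M+2$. For large $M$ we also have $F_0<xf$ on $[10,M+2)$.

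On $[M+1/2,\infty)$, solve
$$v_1+\varepsilon\mathcal Rv_1=-D(1-\varepsilon D)(F_0+xu)\tag{20}$$
by a Neumann series in the norm $\sup\sum_{i\le m+2}|D^iv|/(xf)^{3/4}$. The function $x^3(xf)^{3/4}$ is nonincreasing, so (19) bounds $\mathcal R$ in this norm. Condition (R1) bounds the right side. Both bounds are uniform in $M$.

To prove positivity, we estimate the same series against the weight $w=v_0+\varepsilon|Dv_0|$. Convexity of $f$ gives $Dv_0\le4v_0$ for $x\ge M+2$. Hence $Dv_0\le C_Mv_0$ on $[M+1/2,\infty)$, and so
$$|Dv_0|\le2C_Mv_0-Dv_0,\qquad v_0-\varepsilon Dv_0\ge w/2.$$
For $x\ge M+2$, integration by parts gives
$$\int_x^\infty(A/x)^2v_0\frac{dA}A\le2F_0(x)\le\frac{v_0(x)}2,\qquad\int_x^\infty(A/x)^2(-Dv_0)\frac{dA}A\le2v_0(x).$$
By (19), $\mathcal R$ therefore has norm at most $C_M$ for the norm $\sup|v|/w$. The right side of (20) equals $v_0-\varepsilon Dv_0+o(1)w$ as $\varepsilon\to0$. It follows that
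$$v_1=v_0-\varepsilon Dv_0+o(1)w\ge w/4.\tag{21}$$

Put $\vartheta_1(x)=\vartheta(4(|x|-M-1/2))$, which is $0$ for $|x|\le M+1/2$ and $1$ for $|x|\ge M+1$. Define
$$v=v_0+\vartheta_1(v_1-v_0),\qquad d(A)=\frac{v(A)}{A\bar\Lambda(A)}.$$
Then $d\ge0$, and $d$ satisfies (ii) and (iii). The constant $C_1$ in its upper bound does not depend on $M$.

For $x\ge M+1$, equations (18) and (20) show that $D(1-\varepsilon D)$ annihilates $xI_0-F_0-xu$. This function tends to zero at infinity, so it vanishes:
$$xI_0=F_0+xu,\qquad x\ge M+1.\tag{22}$$
By (17), $|\bar\Xi/\bar\Lambda(A)-1|\le(x/A)^{1/\varepsilon}+C\varepsilon(A/x)^2$. Together with (21), this shows that $xI_0\to F_0$ uniformly on $[10,M+1]$ as $\varepsilon\to0$.

*d) The core density:* Fix $M$ so large that the bound in (16) is less than $\frac18\min_{[-10,10]}f$. Put
$$f_c=f+u-I_0,\qquad c=\beta\big(f_c-(xf_c)'/\alpha\big)-I_1.$$
By (22), $f_c$ vanishes for $|x|\ge M+2$. Equation (10) gives (i), and (16) gives the bound on $\|c\|_{m+1}$.

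On $[M+1,M+2]$, the function $xf_c=xf-F_0$ is nonnegative and nonincreasing, so $c\ge0$ there. The reflected interval is treated in the same way.

On $[-M-1,M+1]$, we have $f_c/2-I_1\ge1/C_M$ and $|(xf_c)'|\le C_M$ for small $\varepsilon$. Neither $I_0$ nor $I_1$ depends on $\alpha$. Taking $\alpha\ge5m$ large enough therefore gives (iii).

Convergence in $\mathcal K$ implies convergence of the right side of (20) in the first weighted norm. Hence $c$ and $d$ depend continuously on $u$.

*e) Centering:* Since $\beta(1+1/\alpha)=1$ and $f+u$ has zero first moment,
$$\int xc\,dx=-\int x(I_0+I_1)\,dx.$$
For a ramp mark,
$$\int_0^{1-\ell}g_0([s,s+\ell])\,ds=\int_{1-\ell}^1g_0-\int_0^\ell g_0=\ell Z+O(\ell^2).$$
The mark thus contributes $(1-\lambda)Z+O(\varepsilon)$ to the first moment of $I_0$, and $\lambda Z$ to that of $I_1$. Core marks have $Z=b$, so (iv) follows. ∎

## APPENDIX C: Proof of the Error Estimate

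This appendix proves Proposition 3. We split the proper intervals into three classes. In each class we fix all variables except one coordinate $b$, apply (1), and integrate using (15). We use repeatedly that, for affine $y$ and $\tilde y$,
$$\|(y-\tilde y)p_\iota\|_{m+1}\le C\|p_\iota\|_{m+1}\sup_{|b|\le1}|y-\tilde y|.$$

*a) Long intervals:* These contain a grid point and are proper. By (6) and Lemma 2, $|V-V_0|\le C\rho$, and both functions have slope at least $\lambda/3$ in $b$. Replacing $V$ by $V_0$ therefore changes the contribution of a label by at most $C\rho\,\Theta^{m+3}\|p_\iota\|_{m+1}$ in $C^m$.

We claim that the change vanishes near $x$ unless $\rho\le2\omega(x)$. For $|x|\le M+3$ this inequality always holds. For larger $|x|$, the label contributes only if some $b\in\operatorname{supp}p_\iota$ gives an amplitude $A$ of the same sign as $x$, with $|x|\le|A|+C\rho$. The definition of $P(j|A)$ forces $\rho\le\omega(A)$. Monotonicity of the tail and Lemma 1(ii) give $\omega(A)\le2\omega(x)$.

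Thus the long intervals contribute $I_0$, up to an error whose derivatives of order at most $m$ are $O(\omega)$.

Every remaining proper interval is a union of at most three pieces, each an end segment of a cell or a short union of primary blocks. So $|V|\le C$. All remaining errors are supported in a fixed compact interval, on which $\omega^{1/40}=\sqrt\varepsilon$. It suffices to bound them by $C\sqrt\varepsilon$ in $C^m$.

*b) Short intervals containing a grid point:* At length $\ell$, their left endpoints have measure at most $\min(1,\ell/\delta)$. The slope of $V$ in $b$ is at least $\ell^\varepsilon/3$. A label therefore contributes at most
$$C\varepsilon\|p_\iota\|_m\int_0^{\lambda^{1/\varepsilon}}\min(1,\ell/\delta)\,\ell^{-(m+1)\varepsilon}\frac{d\ell}\ell\le C\varepsilon\ln(1/\rho)\,\Theta^{m+1}\|p_\iota\|_m.$$
By (15), the total is $O(\sqrt\varepsilon)$.

*c) Intervals inside a primary block $B$:* Let $Q$ be the smallest block containing $J$, and suppose it lies $k$ generations below $B$. Since $J$ is proper, it contains an endpoint of the middle gap $G$ of $Q$.

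Rescale $Q$ to unit length, and let $\ell$ now denote the relative length of $J$. The intervals in question have $dJ$-mass at most $2\,d\ell$ at length $\ell$. Their total mass is
$$(1-q)\ln\frac2{1-q}+q\ln\frac1q=\ln2+O(\sqrt\varepsilon).\tag{23}$$
To see this, note that the subintervals of length above $\eta$ in an interval of length $L$ have mass $L\ln(L/\eta)-L+\eta$. Subtract the masses for the three children and let $\eta\to0$.

In (9), generation $k$ below $B$ carries the weight $\varepsilon|B|(1-q)^k$. The slope of $z_Q$ in the root variable $b$ is $r^k|B|^\varepsilon$, which is at least $a_k\triangleq e^{-2kq/\alpha}/\Theta$. Since $\alpha\ge5m$,
$$\sum_k\varepsilon(1-q)^k(1+k\varepsilon)\,a_k^{-m-2}\le C\Theta^{m+2}.\tag{24}$$

*The case $\ell<\sqrt\varepsilon$.* The interval $J$ is a union of end segments of the three children. Lemma 2(iii) gives $\nu_Q(J)+q^H\nu_G(J)\ge\ell/3$. Therefore
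$$\nu_Q(J)\ge\ell/9\qquad\text{or}\qquad q^H|\nu_G(J)-\nu_Q(J)|\ge\ell/9.$$
Which alternative holds depends only on $J$ and the grids. By Lemma 2(iv), $V$ has slope of modulus at least $a_k\ell^\varepsilon/9$ in the coordinate $b$ of either the root or $G$. Apply (1) in that coordinate, noting that $|\Pi|\ge1/C$. Since $\int_0^{\sqrt\varepsilon}\ell^{-(m+1)\varepsilon}d\ell\le C\sqrt\varepsilon$, estimates (15) and (24) bound the whole contribution by $C\sqrt\varepsilon$.

*The case $\ell\ge\sqrt\varepsilon$.* Now $\nu_Q(J)\ge(\ell-q)/3$, so the slope of $V$ in the root variable is at least $a_k/7$. The chord estimate gives $|V-z_Q|\le C\sqrt\varepsilon$. By (8),
$$z_Q=r^kz_B-q^H\sum_{i=1}^kr^iZ_i.$$
The heights $Z_i$ are bounded, independent of each other and of the root mark, and have mean $O(\varepsilon)$ by Proposition 2(iv). The second term thus has $L^2$ norm $O(\sqrt\varepsilon)$, uniformly in $k$. Also $|r^k-e^{-kq/\alpha}|\le Ck\varepsilon^2$.

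Next, $|B|^\varepsilon/\lambda=1+O(\varepsilon\ln(1/\rho))$. Together with (6), this gives
$$z_B=\lambda g_0'(t)+O(\sqrt\varepsilon\,\Theta)\qquad\text{for almost every }t\in B.$$
The only exceptions are the blocks with $t_-$ or $t_+$ in their interior. These have total length at most $4\delta$, and the difference is bounded on them.

By (1), (15) and (24), we may therefore replace $V$ by $e^{-kq/\alpha}\lambda g_0'(t)$, with $t$ uniform in $B$, at a total cost $O(\sqrt\varepsilon)$. By (23) and $\varepsilon\ln2=q/\beta$, the resulting measure is, at the same cost,
$$\frac1\beta\sum_{k\ge0}q(1-q)^k\,\big(z\mapsto e^{-kq/\alpha}z\big)_*(c+I_1).$$
Finally, realize $k$ as $\lfloor y/|\ln(1-q)|\rfloor$ with $y$ standard exponential. Then $|kq-y|\le C\varepsilon(1+y)$. By (1), the last measure differs from $\mathcal B(c+I_1)$ by $O(\varepsilon)$ in $C^m$.

Adding the three classes and using Proposition 2(i) completes the proof. ∎

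## APPENDIX D: Proof of the Exact Correction

This appendix proves Proposition 5. Write $O^\psi$ for the occupation measure with sign correlation $\psi$.

*a) Only the root correlation matters:* Condition on all coordinates of all marks except the signs. The two signs of a gap add a function $\tau_-y_-+\tau_+y_+$ to $Y$. Here $y_\pm\ge0$ are the rescaled tents in (4), interpolated between grid points by Cantor functions. They vanish outside the interior of the gap, and their supports are disjoint.

A gap other than the root contains at most one endpoint of a proper interval $J$. So $Y(J)$ involves at most one of its two signs. Each sign is fair, and different gaps have independent signs. The law of $Y(J)$ is therefore unchanged if we set $\psi=0$ at every gap except the root.

*b) The effect at the root:* For $J=[s,t]$, both root signs enter only if $y_-(s)y_+(t)\ne0$. In that case
$$V=V^\circ-\tau_-x_-+\tau_+x_+,\qquad x_-=\frac{y_-(s)}{|J|^H},\quad x_+=\frac{y_+(t)}{|J|^H},$$
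where $V^\circ$ does not depend on these signs. For $\phi\in C_c^\infty$,
$$\frac14\sum_{\tau_\pm}\tau_-\tau_+\,\phi(V)=-x_-x_+\,\mathbb E\,\phi''(V^\circ+x_-U_-+x_+U_+),\tag{25}$$
where $U_\pm$ are independent and uniform on $[-1,1]$.

Put $n_\iota=\varepsilon\,\mathbb E\big[\int x_-x_+\,dJ\,\big|\,\iota\big]$. Since $\delta\le\rho^2\lambda$, each $y_\pm$ is within $C\lambda^H\rho^3$ of its tent and is supported within $2\rho\lambda$ of $t_\pm$. Hence
$$n_\iota\ge\varepsilon\lambda\rho^6/C.\tag{26}$$
By Lemma 2(ii), the argument of $\phi''$ in (25) differs from $A$ by at most $C\rho/\lambda$. For a fixed label it is affine in $b$, and hence in $A$. We can thus write it as $A+aA+a'$, with
$$|a|+|a'|\le C\rho\lambda^{-3}.\tag{27}$$
Normalize the weight $x_-x_+\,dJ\,d\mathbb P$ to a probability. The resulting law of $(a,a')$ depends only on the label, and
$$O^\psi(\phi)-O^0(\phi)=-\iint n_\iota\,\psi(b,\iota)\,p_\iota(b)\;\mathbb E_\iota\phi''(A+aA+a')\,db\,d\iota.\tag{28}$$

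*c) Correction operators:* For $j\ge21$, put $\Omega_j=\{f^\gamma\ge2\rho_j\}$. If $A\in\Omega_j$, then $P(j|A)\ge2^{-j}$ and $f(A)\ge\rho_j^{1/\gamma}$. Since $f$ decays rapidly, we also have $|A|+1/\lambda\le C_\eta\rho_j^{-\eta}$ for every $\eta>0$.

Given smooth functions $v_j$ supported in $\Omega_j$, set $\psi=0$ for $j=20$. For $j\ge21$, use the cutoff $\vartheta_1$ of Appendix B and set
$$\psi=\frac{(1-\vartheta_1(A))\,v_j(A)}{n_\iota\,c(A)P(j|A)}\ \text{ (core)},\qquad\psi=\frac{\vartheta_1(A)\,v_j(A)}{n_\iota\,d(A)P(j|A)}\ \text{ (ramp)},$$
with $\psi=0$ wherever the numerator vanishes. Proposition 2(iii) and (26) give
$$|\psi|\le\rho_j^{-7}\|v_j\|_0.\tag{29}$$
Provided that $|\psi|\le1$, equation (28) becomes
$$O^\psi=O^0-\sum_{j\ge21}(K_jv_j)''.\tag{30}$$
Here $K_jv$ is the image of $v(A)\,dA$ under the following Markov kernel. With probability $1-\vartheta_1(A)$, choose the core label with index $j$. Otherwise draw $b$ from $\pi$ and choose the ramp label determined by $(A,b,j)$. Then move $A$ to $A+aA+a'$.

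In the ramp case, $\lambda$ has conditional density
$$\pi_\lambda(A)=\pi(b)\,|\partial_\lambda b|,\qquad b=A\lambda^{-\varepsilon}-h/\lambda.$$
Its derivatives in $A$ of order at most $26$ are bounded by a fixed power of $1/\lambda$, up to a constant. Thus $K_jv$ is a mixture of affine images of the functions $(1-\vartheta_1)v$ and $\vartheta_1\pi_\lambda v$, which add up to $v$ after integration over the labels. Apply (1) and (27), and absorb the powers of $|A|$ and $1/\lambda$ into $\rho_j^{-1/10}$. For $v$ supported in $\Omega_j$, we obtain
$$\|K_jv-v\|_k\le\rho_j^{9/10}\|v\|_{k+1},\qquad k\le25.\tag{31}$$
Also, the kernel moves points of $\Omega_j$ by at most $\rho_j^{9/10}$.

*d) Solving the linear equation:* With $W_n$ from (11), define
$$e_{21}=W_{20},\qquad v_j=\varphi_{\rho_j^{2/5}}*e_j,\qquad e_{j+1}=e_j-K_jv_j+W_j.$$

We first show by induction that $e_j$ is supported in $\{f^\gamma\ge\rho_{j-1}/2\}$. By Lemma 1(ii), the $2\rho_j^{2/5}$-neighborhood of this set lies in $\{f^\gamma\ge\rho_{j-1}/4\}\subset\Omega_j$. That neighborhood contains the supports of $v_j$ and $K_jv_j$. So (31) applies to $v_j$, and $e_{j+1}$ has the required support.

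By (31), $\|v_j-K_jv_j\|_k\le C\rho_j^{1/2}\|e_j\|_k$ for $k\le25$. Hence $\|e_{j+1}\|_{25}\le C\|e_j\|_{25}+1$, which gives $\|e_j\|_{25}\le C^j$. The vanishing moments of $\varphi$ give $\|e_j-v_j\|_0\le C\rho_j^{10}\|e_j\|_{25}$. Therefore
$$\|e_{j+1}\|_0\le C^{j+1}\rho_j^{10}+C\rho_j^{1/2}\|e_j\|_0+\rho_j^9.$$

We start from $\|e_{21}\|_0\le\rho_{20}^9\le\rho_{21}^8$. If $\|e_j\|_0\le\rho_j^8$, the right side above is at most $\rho_j^{8.4}$. This is at most $\rho_{j+1}^8$, because $j\ge21$. Thus $\|e_j\|_0\le\rho_j^8$ for all $j$.

It follows that $\|v_j\|_0\le C\rho_j^8$, so $|\psi|\le1$ by (29). Telescoping the recursion gives
$$\sum_{j\ge21}K_jv_j=\sum_{n\ge20}W_n,$$
with uniform convergence. Equations (11) and (30) now give $O^\psi=f$. ∎
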